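# Decentralized Learning of Tree-Structured Gaussian Graphical Models from Data without Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packet loss in decentralized tree learning has been modeled by an erasure channel, which tells the fusion center which samples are missing. This paper asks how much that knowledge is worth. Each of $d$ sensors delivers each sample with probability $p$, in order but without its index, together with an arbitrary $k$-bit description of its losses. The values pass through a Gaussian channel, or are quantized to signs and pass through a binary symmetric channel.

Let $\rho$ be the smallest edge correlation, $\kappa\in(0,1]$ the channel quality, $\gamma=p\kappa\rho$, and $\Lambda=\log(d/\delta)$. For correlations bounded away from one and $k\le p\Lambda/\gamma^2$, the number of samples necessary and sufficient to recover the tree with probability $1-\delta$ is, up to constants,
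$$\frac{\Lambda}{\gamma^2}+\frac{(1-p)\,\Lambda^2}{p\,\gamma^4\,(k+\Lambda)}.$$
Once $k$ exceeds this range by a factor of order $\log(e/p)$, only the first term remains. Thus $\mathcal O(\log d)$ samples suffice with no timing information, but the dependence on the weakest edge changes from $\rho^{-2}$ to $\rho^{-4}$. A polynomial-time variant of the Chow-Liu algorithm attains the bound. The converse holds even when only one sensor lacks time stamps.

**Index Terms.** Structure learning, Chow-Liu algorithm, deletion channel, synchronization, sample complexity.

## I. Introduction

When a data set is distributed vertically, each sensor holds one coordinate of every sample. A fusion center (FC) learns the dependence between two sensors by comparing readings taken at the same instant. It must therefore know which readings belong together.

A single unreported loss shifts all later readings of a sensor, and repeated losses make two streams drift apart like a random walk. At a fixed loss rate, only $\mathcal O(\sqrt n)$ of $n$ samples are expected to occupy the same position in both streams. The usual correlation estimator then has a signal no larger than the order of its noise, however large $n$ is.

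### A. Motivation and Literature Review

Hussain [1] bounds the error probability of the Chow-Liu algorithm [2] for tree-structured Gaussian graphical models (GGMs) over Gaussian, erasure, and binary symmetric channels (BSCs), extending the sign method of [3]. In that work erasures represent lost packets and stragglers, and the FC substitutes a constant at each erased position. This requires the positions to be known. We ask how many samples are needed when they are unknown or only partly known.

For aligned samples, error exponents are studied in [4], noisy data in [5], optimal sample complexity in [6], and unknown noise levels in [7], [8]. Trees have been reconstructed from unaligned sequences in phylogenetics [9], [10], where block sums replace individual symbols. There the insertions and deletions accumulate along the edges of a latent tree.

The closest results concern one sequence and its image under a deletion channel. Jeong and Pernice [11] prove that their mutual information rate is positive, using block sums and a union bound over coarse partitions. The preprint [12] uses a three-scale construction to obtain a rate at least cubic in the retention probability and quartic in a correlation parameter. Our algorithm uses the block and coarse-partition idea of these works. A related localization scale is predicted for a planted directed polymer in [13].

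To our knowledge, none of these works gives a minimax rate for tree recovery in the present setting, or a tradeoff between samples and timing information.

### B. Our Contributions

- **Without Timing Information:** Theorems 1 and 2 give the minimax sample complexity in $d,\delta,p,\kappa$ and $\rho$ simultaneously, for both nonquantized and quantized data. Hiding the erased positions multiplies it by a factor of order $1+(1-p)/(p^3\kappa^2\rho^2)$.
- **With Timing Information:** The same theorems give the tradeoff with $k$. Up to order $\Lambda$ timing bits change only constants. Beyond that, and up to $k=p\Lambda/\gamma^2$, the extra sample cost is inversely proportional to $k$. Coarse packet counts are order-optimal among all descriptions of the losses in this range.
- **Converse Bound:** The lower bound holds even if the FC knows the whole tree except the neighbor of one leaf, and has time stamps for all other sensors. It rests on an exact formula for the overlap of two random loss patterns (Lemma 6).

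### C. Paper Organization and Notations

Section II states the problem. Section III gives the algorithm, Section IV the converse, and Section V concludes. The lemmas are proved in the appendices.

Logarithms are natural and $[n]=\{1,\dots,n\}$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on the upper bound $\bar\rho$ on the edge correlations. They may change from line to line.

## II. Preliminaries and Problem Statement

### A. Tree-Structured GGMs and Noisy Channels

Let $\mathbf X=(X_1,\dots,X_d)$ be a centered Gaussian vector with unit variances that is Markov on a tree $T$. Its edge correlations satisfy
$$0<\rho\le|\rho_e|\le\bar\rho<1.\tag{1}$$
The correlation $\rho_{ij}$ is the product of the edge correlations on the path from $i$ to $j$.

All sensors use one of the following two channels of [1], with noise independent across sensors and time.

- **Gaussian channel:** $Y_i=(X_i+\sigma G_i)/\sqrt{1+\sigma^2}$, where $G_i$ is standard normal. Set $\kappa=1/(1+\sigma^2)$ and $\varphi(r)=\kappa r$.
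- **Signs over a BSC:** $Y_i=R_i\operatorname{sign}(X_i)$, where $R_i=\pm1$ and $\Pr(R_i=-1)=q<1/2$. Set $\kappa=(1-2q)^2$ and $\varphi(r)=(2\kappa/\pi)\arcsin r$.

In both cases $\mathbb E Y_iY_j=\varphi(\rho_{ij})$ for $i\neq j$, and $\mathbb Ee^{\lambda Y_i}\le e^{\lambda^2/2}$. The function $\varphi$ is odd. On $[0,1]$ it is increasing and convex, with $\varphi(r)\ge\kappa r/2$.

### B. Problem Statement

There are $n$ independent samples. Sensor $i$ has a random set $S_i\subseteq[n]$ of delivered times. Each time belongs to $S_i$ with probability $p\in(0,1)$, independently of everything else. We write $\xi=1-p$.

From sensor $i$ the FC receives

1. the *stream* $(Y_i^{(t)})_{t\in S_i}$, in order but without the indices $t$;
2. a *timing message* $V_i=f_i(S_i)$ taking at most $2^k$ values.

The case $k=0$ is a deletion channel, and $k\ge n$ gives the erasure channel.

Let $n^*(k)$ be the least $n$ for which some functions $f_i$ and some estimator $\hat T$ achieve $\Pr(\hat T\ne T)\le\delta$ for every model satisfying (1). The parameters $p,\kappa,\rho,\bar\rho$ are known. Throughout, $d\ge3$ and $\delta\le1/8$. Define
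$$\gamma=p\kappa\rho,\qquad \Lambda=\log\frac d\delta,\qquad k_*=\frac{p\Lambda}{\gamma^2},\qquad \Psi(k)=\frac{\Lambda}{\gamma^2}+\frac{\xi\Lambda^2}{p\gamma^4(k+\Lambda)}.\tag{2}$$
Note that $3\le\Lambda\le k_*$.

### C. Chow-Liu Algorithm

The algorithm assigns a weight $\hat w_{ij}$ to each pair and returns a maximum weight spanning tree.

**Definition 1 (Crossover event).** Let $e'$ be a non-edge, and let $e$ be an edge on the path of $T$ joining the ends of $e'$. A crossover occurs if $\hat w_e\le\hat w_{e'}$.

If no crossover occurs, $T$ is the unique maximum weight spanning tree.

### D. Related Inequalities

*1) Gebelein's inequality* [14]. Let a standard normal $X$ and a vector $\mathbf Z$ be jointly Gaussian. If $\mathbb Ef(X)=0$, then
$$\mathbb E\big[\mathbb E(f(X)\mid\mathbf Z)^2\big]\le\operatorname{Var}\big(\mathbb E(X\mid\mathbf Z)\big)\,\mathbb Ef(X)^2.\tag{3}$$

*2) Reverse hypercontractivity* [15], [16]. Let $\mathbf Y'$ have i.i.d. standard normal coordinates, or i.i.d. uniform signs. Its *$\alpha$-correlated copy* $\mathbf Y''$ is $\alpha\mathbf Y'+\sqrt{1-\alpha^2}\,\mathbf G$ in the first case, with $\mathbf G$ an independent standard normal vector. In the second case each coordinate is multiplied by an independent sign of mean $\alpha$. For $0\le\alpha<1$ and measurable $A,B$,
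$$\Pr(\mathbf Y'\in A,\ \mathbf Y''\in B)\ge\big[\Pr(\mathbf Y'\in A)\Pr(\mathbf Y''\in B)\big]^{1/(1-\alpha)}.\tag{4}$$

*3) Bilinear forms.* We need a version of the Hanson-Wright inequality. Its proof follows [17].

**Lemma 1 (Concentration).** Let $(U_t,U_t')$ be independent pairs, each coordinate having moment generating function at most $e^{\lambda^2/2}$. Let $B=\sum_{t,t'}A_{tt'}U_tU'_{t'}$ for a fixed matrix $A$. There is an absolute constant $C_1\ge1$ such that, for all $x>0$,
$$\Pr\big(|B-\mathbb EB|>C_1(\|A\|_F\sqrt x+\|A\|_{\rm op}\,x)\big)\le4e^{-x}.$$

*Proof.* Appendix A. ∎

## III. Structure Learning in the Presence of Deletion Channels

### A. Block Chow-Liu Algorithm

We divide time into $K$ frames and the delivered part of each frame into $\ell$ blocks of $L$ symbols. Block sums remain correlated when the misalignment is much smaller than $L$. The drift during a frame is of order $\sqrt{\xi\ell L}$, so we take $L$ to be a large multiple of $\xi\ell$. Each frame boundary then needs only $\mathcal O(1)$ bits, which the FC either receives or searches for.

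Put $\varepsilon=(1-\bar\rho)/15$ and $K_0=\lceil9\Lambda/\varepsilon\rceil$. There are two modes.

- **Blind mode** ($k<5K_0$): set $K=K_0$ and $x=6K+3\Lambda$.
- **Aided mode** ($k\ge5K_0$): set $K=\lfloor k/5\rfloor$ and $x=3\Lambda$.

In both modes set
$$\ell=\Big\lceil\frac{16C_1^2x}{\varepsilon^2\gamma^2K}+\frac4{\varepsilon^3p}\Big\rceil,\quad L=\Big\lceil\frac{16\xi\ell}{\varepsilon^3}\Big\rceil,\quad g=\lfloor\varepsilon L\rfloor+1,\quad M=\Big\lceil\frac{\ell L}p\Big\rceil,\tag{5}$$
and assume $n\ge KM$. Frame $r$ consists of the times in $((r-1)M,rM]$.

**Definition 2 (Cuts and blocks).** A *cut* is a sequence $0=c_0\le c_1\le\dots\le c_K$ of multiples of $g$. It is *admissible* if
$$\sum_{r=1}^K|c_r-c_{r-1}-\ell L|\le3Kg.$$
For $r\in[K]$ and $b\in[\ell]$, *block* $(r,b)$ consists of the stream positions in $(c_{r-1}+(b-1)L,\ c_{r-1}+bL]$ that exceed neither $c_r$ nor the stream length. The *true cut* of sensor $i$ is $c_r=g\lfloor N_i(rM)/g\rfloor$, where $N_i(t)=|S_i\cap[t]|$.

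The number of admissible cuts is at most
$$e^{K}\Big(\sum_{z\in\mathbb Z}e^{-|z-\ell L/g|/3}\Big)^K\le\Big(\frac{2e}{1-e^{-1/3}}\Big)^K\le20^K.\tag{6}$$
Hence $5K$ bits can name an admissible cut or declare a failure.

Let $B_{i,\mathbf c}(r,b)$ be the sum of stream $i$ over block $(r,b)$ of the cut $\mathbf c$. Define
$$W_{ij}(\mathbf c,\mathbf c')=\frac1{pK\ell L}\sum_{r,b}B_{i,\mathbf c}(r,b)\,B_{j,\mathbf c'}(r,b).\tag{7}$$

> **Algorithm 1: Block Chow-Liu**
>
> 1. In blind mode, every admissible cut is a candidate for every sensor. In aided mode, sensor $i$ sends its true cut, which is its only candidate. If that cut is inadmissible, the algorithm fails.
> 2. For each pair, let $\hat w_{ij}$ be the maximum of $|W_{ij}(\mathbf c,\mathbf c')|$ over the candidates of the two sensors.
> 3. Return a maximum weight spanning tree.

The $r$th term of (7) depends only on $c_{r-1},c_r,c'_{r-1},c'_r$. So $\pm W_{ij}$ can be maximized by dynamic programming. The state consists of $r,c_r,c'_r$ and the two partial sums in Definition 2, all integers of size $\mathcal O(n)$. The running time is polynomial in $n$ and $d$.

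### B. Probability of a Crossover Event

A pair of cuts *captures* a time $t\in S_i\cap S_j$ if the two symbols from time $t$ lie in blocks with the same label $(r,b)$.

**Lemma 2 (Captured times).** Fix $i\ne j$. With probability at least $1-4e^{-3\Lambda}$, the following all hold:

1. both true cuts are admissible;
2. the true cuts capture at least $(1-9\varepsilon)pK\ell L$ times;
3. no pair of admissible cuts captures more than $(1+3\varepsilon)pK\ell L$ times.

*Proof.* Appendix B. ∎

**Lemma 3 (The probability of a crossover event).** Write $\varphi_{ij}=\varphi(|\rho_{ij}|)$. For each pair $i\neq j$, with probability at least $1-8e^{-3\Lambda}$, both true cuts are admissible and
$$(1-9\varepsilon)\varphi_{ij}-\varepsilon\varphi(\rho)\le\hat w_{ij}\le(1+3\varepsilon)\varphi_{ij}+\varepsilon\varphi(\rho).\tag{8}$$
If (8) holds for the pairs $e$ and $e'$ of Definition 1, they do not cross over.

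*Proof.* Appendix C. ∎

### C. Probability of Incorrect Recovery

**Theorem 1 (Sufficient sample size).** For either channel, the tree can be recovered in polynomial time with error probability at most $\delta$ in each of the following cases:

(a) $0\le k\le k_*$ and $n\ge C\Psi(k)$;

(b) $k\ge Ck_*\log(e/p)$ and $n\ge C\Lambda/\gamma^2$.

*Proof.* (a) By Lemma 3, Algorithm 1 errs with probability at most $4d^2e^{-3\Lambda}\le\delta$. It remains to bound $KM$.

In both modes $K\asymp k+\Lambda$ and $x\asymp\Lambda$. Since $k+\Lambda\le2k_*$, we have $1/p\le C\Lambda/(\gamma^2K)$, and so $\ell\le C\Lambda/(\gamma^2K)$. Using $1/p=1+\xi/p$,
$$KM\le\frac{CK\ell(1+\xi\ell)}p\le CK\ell\Big(1+\frac{2\xi\ell}p\Big)\le C\Psi(k).$$

(b) Let $n_0=\lceil C'\Lambda/\gamma^2\rceil$ for a large constant $C'$. Sensor $i$ sends $S_i\cap[n_0]$ if this set has at most $2pn_0$ elements, and declares failure otherwise. The number of such sets is at most
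$$p^{-2pn_0}(1+p)^{n_0}\le(e/p)^{2pn_0},$$
so the message fits in $k$ bits.

We have $p^2n_0\ge C'\Lambda/(\kappa\rho)^2$. By Chernoff's bound, except with probability $d^2e^{-3\Lambda}$, no sensor fails and every pair shares at least $p^2n_0/2$ times in $[n_0]$. Let $\hat w_{ij}$ be the absolute value of the average product over these times. Lemma 1, with a diagonal matrix and $x=3\Lambda$, gives $|\hat w_{ij}-\varphi_{ij}|\le\varepsilon\varphi(\rho)$ except with probability $4e^{-3\Lambda}$. This implies (8), and the total error probability is at most $3d^2e^{-3\Lambda}\le\delta$. ∎

## IV. Converse Bound

### A. A Tree with One Unsynchronized Sensor

For $v\in[d-1]$, let $T_v$ be the path $1,2,\dots,d-1$ with the leaf $d$ attached to $v$. Every edge has correlation $\rho$.

We reveal $S_1,\dots,S_{d-1}$ to the FC. It then knows, for each time $t$, the vector $Z^{(t)}$ of outputs of the first $d-1$ sensors, with lost entries marked as erased. The law of this vector does not depend on $v$.

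The next lemma bounds the dependence between $Z$ and a slightly less noisy version of $Y_d$. The noise held in reserve allows us to apply (4).

**Lemma 4 (Dependence in one sample).** Put
$$\alpha=\sqrt{\bar\rho},\qquad\theta=\frac{2}{\bar\rho^2(1-\bar\rho)^3}\cdot\frac{\gamma^2}p.$$
Under each $T_v$ there is a variable $Y'$, either standard normal for all $v$ or a uniform sign for all $v$, with the following properties.

1. Passing an $\alpha$-correlated copy of $Y'$ through a channel that does not depend on $v$ reproduces the joint law of $(Z,Y_d)$.
2. The density $\lambda_v$ of $(Z,Y')$ with respect to the product of its marginals has second moment at most $1+\theta$ under that product.

*Proof.* Appendix D. ∎

### B. Overlap of Two Loss Patterns

For sets $S=\{\tau_1<\dots<\tau_m\}$ and $S'=\{\tau_1'<\dots<\tau_m'\}$, define the *overlap*
$$O(S,S')=|\{a:\tau_a=\tau'_a\}|.$$
Apart from the sample values, the FC knows $\Omega=(|S_d|,V_d)$ about the losses of sensor $d$. Let $\mu_\omega$ be the law of $S_d$ given $\Omega=\omega$, and put
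$$G(\omega)=\log\mathbb E\,e^{\theta O(S,S')},\qquad S,S'\text{ independent with law }\mu_\omega.$$

**Lemma 5 (Recovery requires overlap).** Suppose an estimator has error probability at most $\delta$ under every $T_v$. If $\Pr(G(\Omega)\le G_0)\ge1/2$, then $G_0\ge c\Lambda$.

*Proof.* Appendix E. ∎

**Lemma 6 (Moments of the overlap).** Let $S,S'$ be independent uniform $m$-subsets of $[n]$, with $u=n-m\ge1$. For $0\le j\le m$,
$$\mathbb E\binom Oj=\binom mj\prod_{i=1}^{u}\frac{i}{i+j/2}\cdot\frac{m+i-j/2}{m+i}.\tag{9}$$
Consequently, for $s\ge0$ and any $z\ge(e^s-1)\sqrt{2m^3/(nu)}$,
$$\log\mathbb Ee^{sO}\le2z+z^2/4.\tag{10}$$

*Proof.* Appendix F. ∎

*Remark 1.* The exponential growth rate of $\mathbb E\,2^O$ at a fixed ratio $m/n$ is computed in [11], using the same decomposition at common points as Appendix F. We need a bound that is uniform in $m$, $n$ and $s$. The freedom to choose $s$ lets us handle an arbitrary timing message, as in the level-$k$ inequalities of Boolean analysis [18].

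### C. Probability of Incorrect Recovery

**Theorem 2 (Necessary sample size).** For either channel and every $k$, we have $n^*(k)\ge c\Lambda/\gamma^2$. If $k\le k_*$, then $n^*(k)\ge c\Psi(k)$.

*Proof.* Consider any scheme with $n$ samples and error probability at most $\delta$. We have $G(\Omega)\le\theta|S_d|$, and $|S_d|\le8pn$ with probability at least $7/8$. Lemma 5 gives $8\theta pn\ge c\Lambda$, that is,
$$n\ge c\Lambda/\gamma^2.\tag{11}$$

Now let $k\le k_*$ and put $k'=k+\Lambda$. Suppose first that $\xi n<32$. Then (11) gives $\xi\Lambda/\gamma^2\le C$. Hence $\xi\le C\gamma^2\le Cp$, so $p\ge c$. The second term of $\Psi(k)$ is then at most $C/\gamma^2$, and (11) suffices.

Suppose next that $\xi n\ge32$. Call $\omega=(m,\nu)$ *typical* if
$$m\le8pn,\qquad n-m\ge\xi n/2,\qquad\Pr(V_d=\nu\mid|S_d|=m)\ge2^{-k-2}.$$
The first condition fails with probability at most $1/8$ by Markov's inequality. The second fails with probability at most $1/8$ by Chebyshev's inequality. The third fails with probability at most $1/4$, because there are at most $2^k$ messages. So $\Omega$ is typical with probability at least $1/2$.

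For typical $\omega$, the law $\mu_\omega$ is at most $2^{k+2}$ times the uniform law on $m$-subsets. Also
$$\frac{2m^3}{n(n-m)}\le\zeta^2,\qquad\text{where }\zeta^2=\frac{2048\,p^3n}{\xi}.$$
Choose $s=\log(1+\sqrt{k'}/\zeta)$. If $s\ge\theta$, then Jensen's inequality and (10) with $z=\sqrt{k'}$ give, for every typical $\omega$,
$$G(\omega)\le\frac\theta s\log\mathbb E_{\mu_\omega\otimes\mu_\omega}e^{sO}\le\frac\theta s\Big((2k+4)\log2+2\sqrt{k'}+\frac{k'}4\Big)\le\frac{4\theta k'}s.$$
Lemma 5 then yields $s\le C\theta k'/\Lambda$. The same inequality holds if $s<\theta$, since $k'\ge\Lambda$.

Because $k'\le2k_*$, the quantity $\theta k'/\Lambda$ is bounded by a constant. Therefore
$$\frac{\sqrt{k'}}\zeta=e^s-1\le\frac{C\theta k'}\Lambda.$$
Substituting $\zeta$ and $\theta$ gives
$$n\ge\frac{c\,\xi\Lambda^2}{p^3\theta^2k'}\ge\frac{c\,\xi\Lambda^2}{p\gamma^4k'}.$$
Together with (11), this proves the theorem. ∎

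*Remark 2.* At $k=0$, the two theorems give, for all $p\in(0,1)$,
$$n^*(0)\asymp\Big(\frac1{p^2\kappa^2\rho^2}+\frac{1-p}{p^5\kappa^4\rho^4}\Big)\log\frac d\delta.$$
The first term is the minimax rate for erasures. Unmarked losses thus cost only a constant factor exactly when $1-p=\mathcal O(p^3\kappa^2\rho^2)$.

*Remark 3.* The function $n^*$ is nonincreasing in $k$, and $\Psi(k_*)\asymp(1+\xi/p^2)\Lambda/\gamma^2$. So if $p\ge p_0>0$, then $n^*(k)\asymp\Psi(k)$ for every $k\ge0$, with constants that also depend on $p_0$. For small $p$, the sample complexity falls by a factor of order $p^{-2}$ between $k_*$ and $Ck_*\log(e/p)$. We do not determine its shape inside that window.

*Remark 4.* As in [1], the sample values are sent uncoded. Theorem 2 does not cover sensors that protect a lossy link with an error-correcting code. If the noise and losses occur at acquisition, it applies whatever coding follows.

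**Example 1.** Take $p=1/2$ and $\kappa=1$. With no timing bits, order $\Lambda\rho^{-4}$ samples are necessary and sufficient. With $\Lambda/\rho$ bits per sensor the order is $\Lambda\rho^{-3}$. Reaching the erasure rate $\Lambda\rho^{-2}$ as $\rho\to0$ takes order $\Lambda\rho^{-2}$ bits, that is, a constant number of bits per sample.

## V. Conclusion

We determined the sample complexity of decentralized Gaussian tree learning when lost samples are not marked, and its tradeoff with timing information. The logarithmic dependence on the number of sensors survives. The dependence on the weakest edge and on the channel quality becomes quartic, and one unsynchronized sensor already forces this cost. The sharp dependence on $1-\bar\rho$ and the window in Remark 3 remain open.

## Appendix A: Proof of Lemma 1

The diagonal part of $B-\mathbb EB$ is a weighted sum of independent centered variables with bounded sub-exponential norm. Bernstein's inequality bounds it as required, except with probability $2e^{-x}$.

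For the off-diagonal part, let $J$ contain each index independently with probability $1/2$. Let $A_J$ be the submatrix with rows in $J$ and columns outside $J$. The off-diagonal part equals $4\,\mathbb E_J[\mathbf U_J^{\top}A_J\mathbf U'_{J^c}]$.

For fixed $J$, the two vectors are independent and have independent coordinates. With $\mathbf G$ an independent standard normal vector,
$$\mathbb Ee^{4\lambda\mathbf U_J^\top A_J\mathbf U'_{J^c}}\le\mathbb Ee^{8\lambda^2\|A_J\mathbf U'_{J^c}\|^2}=\mathbb Ee^{4\lambda\mathbf G^\top A_J\mathbf U'_{J^c}}\le\mathbb Ee^{8\lambda^2\|A_J^\top\mathbf G\|^2}.$$
Suppose $32\lambda^2\|A\|_{\rm op}^2\le1$. The last expression is then $\prod_r(1-16\lambda^2\sigma_r^2)^{-1/2}$, taken over the singular values of $A_J$, and it is at most $e^{16\lambda^2\|A\|_F^2}$. Jensen's inequality over $J$ and Chernoff's bound control the off-diagonal part, except with probability $2e^{-x}$. ∎

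## Appendix B: Proof of Lemma 2

Put $H=g-1\le\varepsilon L$. From (5),
$$\ell L\le pM<\ell L+1,\qquad p\ell\ge\frac4{\varepsilon^3},\qquad\frac{2p\xi M}{g^2}\le\frac{4\xi\ell}{\varepsilon^2L}\le\frac\varepsilon4.\tag{12}$$

**Part 1.** Let $m_r$ be the number of symbols a sensor delivers in frame $r$. These are independent binomial variables. For $|\lambda|\le1$ we have $\mathbb Ee^{\lambda(m_r-pM)}\le e^{\lambda^2p\xi M}$. Hence
$$\mathbb Ee^{|m_r-pM|/g}\le2e^{\varepsilon/8}\le e.$$
It follows that $\sum_r|m_r-pM|\le2Kg$, except with probability $e^{-K}$. The true cut satisfies
$$|c_r-c_{r-1}-\ell L|\le|m_r-pM|+H+1,$$
so on this event it is admissible.

**Part 2.** Fix a frame $r$. For $t$ in the frame, let $y_i(t)=N_i(t)-N_i((r-1)M)$, and define $y_j(t)$ likewise. Call an integer *safe* if it equals $(b-1)L+y_0$ with
$$1\le b\le(1-\varepsilon)\ell,\qquad H<y_0\le L-3H.$$
There are at least $(1-2\varepsilon)\ell\cdot(1-4\varepsilon)L\ge(1-6\varepsilon)\ell L$ safe integers.

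Call the frame *good* if the following hold:

- (i) $|y_i(t)-y_j(t)|\le H$ throughout the frame;
- (ii) $y_i(rM)\ge(1-\varepsilon)\ell L$;
- (iii) at least $(1-7\varepsilon)p\ell L$ times $t\in S_i\cap S_j$ in the frame have $y_i(t)$ safe.

The difference in (i) is an integer-valued martingale with step variance $2p\xi$. By Kolmogorov's inequality and (12), condition (i) fails with probability at most $\varepsilon/4$. By Chebyshev's inequality, (ii) fails with probability at most $2/(\varepsilon^2\ell L)\le\varepsilon/2$.

Given $S_i$ satisfying (ii), the count in (iii) is binomial, with mean at least $(1-6\varepsilon)p\ell L$ and variance at most $p\ell L$. So (iii) then fails with probability at most $1/(\varepsilon^2p\ell L)\le\varepsilon/4$.

We claim that in a good frame the true cuts capture each time $t$ counted in (iii). Write $y_i(t)=y=(b-1)L+y_0$. Measured from the respective cut points $c_{r-1}$, the two symbols have positions in $[y,y+H]$ and $[y-H,y+2H]$. Both intervals lie in $((b-1)L,bL]$.

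Moreover, $y_i(rM)-y_i(t)\ge3H$ by (ii), and then $y_j(rM)-y_j(t)\ge H$ by (i). Rounding moves a cut point back by at most $H$. So neither symbol lies beyond its cut point $c_r$, which proves the claim.

Frames are independent, and each is good with probability at least $1-\varepsilon$. By Chernoff's bound, at least $(1-2\varepsilon)K$ frames are good, except with probability $e^{-\varepsilon K/3}$. Statement 2 follows from $(1-2\varepsilon)(1-7\varepsilon)\ge1-9\varepsilon$.

**Part 3.** An admissible cut uses only the first $K\ell L+3Kg\le(1+\varepsilon)K\ell L$ positions of stream $i$. Given $S_i$, each corresponding time belongs to $S_j$ independently with probability $p$. By Chernoff's bound, at most $(1+\varepsilon)^2pK\ell L\le(1+3\varepsilon)pK\ell L$ of them do, except with probability $e^{-\varepsilon^2pK\ell L/3}\le e^{-K}$.

The total failure probability is at most $3e^{-K}+e^{-\varepsilon K/3}\le4e^{-3\Lambda}$. ∎

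## Appendix C: Proof of Lemma 3

Condition on loss patterns for which the conclusions of Lemma 2 hold, and fix a pair of candidate cuts. The sum in (7) equals $\sum A_{tt'}Y_i^{(t)}Y_j^{(t')}$. Here $A$ consists of at most $K\ell$ all-one rectangles on disjoint rows and disjoint columns, each with sides at most $L$. Thus
$$\|A\|_{\rm op}\le L,\qquad\|A\|_F\le L\sqrt{K\ell}.$$
The mean of the sum is $\varphi(\rho_{ij})\operatorname{tr}A$, and $\operatorname{tr}A$ is the number of captured times.

By Lemma 1 and (5), except with probability $4e^{-x}$, the deviation of $W_{ij}$ from its conditional mean is at most
$$\frac{C_1}p\Big(\sqrt{\frac x{K\ell}}+\frac x{K\ell}\Big)\le\frac{\varepsilon\gamma}{2p}\le\varepsilon\varphi(\rho).$$
There is one candidate pair in aided mode. By (6), there are at most $400^K\le e^{6K}$ in blind mode. In both modes the union bound costs at most $4e^{-3\Lambda}$. Statements 2 and 3 of Lemma 2 now give (8).

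For $e,e'$ as in Definition 1, we have $|\rho_{e'}|\le\bar\rho|\rho_e|$. Convexity gives $\varphi_{e'}\le\bar\rho\varphi_e$, and also $\varphi(\rho)\le\varphi_e$. Therefore (8) implies
$$\hat w_{e'}\le(\bar\rho+4\varepsilon)\varphi_e<(1-10\varepsilon)\varphi_e\le\hat w_e.\qquad∎$$

## Appendix D: Proof of Lemma 4

**Part 1.** We first show that every centered $f(X_v)$ satisfies
$$\mathbb E\big[\mathbb E(f\mid Z)^2\big]\le\frac{2p\kappa}{(1-\rho)^2}\,\mathbb Ef^2.\tag{13}$$

For the Gaussian channel, condition on the set $J\subseteq[d-1]$ of unerased sensors. The matrix $(\rho^{|i-j|})$ has smallest eigenvalue at least $(1-\rho)/(1+\rho)$. So does the covariance matrix of $(Y_i)_{i\in J}$. Hence
$$\operatorname{Var}\big(\mathbb E(X_v\mid (Y_i)_{i\in J})\big)\le\frac{1+\rho}{1-\rho}\sum_{i\in J}\kappa\rho^{2|i-v|}.$$
The mean of the sum over $J$ is at most $p\kappa(1+\rho^2)/(1-\rho^2)$. Now (3) gives (13).

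For signs, we replace one coordinate of $Z$ at a time. Condition on all coordinates except the $i$th. Let $a$ be the conditional mean of $\operatorname{sign}(X_i)$, and $b$ its conditional covariance with $f$. Observing the $i$th coordinate increases the second moment of the conditional mean of $f$ by
$$\frac{p\kappa b^2}{1-\kappa a^2}\le\frac{p\kappa b^2}{1-a^2}.$$
The right side is the increase obtained by revealing $\operatorname{sign}(X_i)$ exactly with probability $p\kappa$. Making this replacement at every sensor, and then revealing $X_i$ in place of its sign, can only increase the left side of (13). The Gaussian case, with retention probability $p\kappa$ and no noise, now proves (13).

**Part 2.** We choose $Y'$ conditionally independent of $Z$ given $X_v$, as follows.

- For the Gaussian channel, let $Y'$ be standard normal and jointly Gaussian with $X_v$, with correlation $r=\sqrt\kappa\rho/\alpha$. Its $\alpha$-correlated copy serves as $Y_d$.
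- For signs with $\kappa>\bar\rho$, do the same with $r=\rho/\alpha$. The copy serves as $X_d$, from which $Y_d$ is generated.
- For signs with $\kappa\le\bar\rho$, let $Y'=R'\operatorname{sign}(X_d)$, where $R'$ is an independent sign of mean $\sqrt\kappa/\alpha$. The copy serves as $Y_d$.

Let $\tilde\lambda$ be the density of $(X_v,Y')$ with respect to the product of its marginals. In the first two cases its variance is $r^2/(1-r^2)$, with $r^2\le\bar\rho$. In the third it is $\mathbb E[\mathbb E(Y'\mid X_v)^2]\le\kappa\rho^2/\bar\rho$, by (3). In every case the variance is at most $\kappa\rho^2/(\bar\rho^2(1-\bar\rho))$.

Finally,
$$\lambda_v(Z,y)-1=\mathbb E\big(\tilde\lambda(X_v,y)-1\mid Z\big).$$
Apply (13) for each fixed $y$ and integrate over $y$. ∎

## Appendix E: Proof of Lemma 5

Let $\mathbf Y'$ be the stream formed from the variables of Lemma 4 at the times in $S_d$. Let $\mathbf Y''$ be its $\alpha$-correlated copy, and put $\mathbf Z=(Z^{(1)},\dots,Z^{(n)})$. The FC can simulate its data from $(\mathbf Z,\mathbf Y'',\Omega)$. The bounds below concern sums of error probabilities, so it suffices to treat deterministic functions of this triple.

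Fix $\omega=(m,\nu)$ with $G(\omega)\le G_0$, and condition on it. Let $Q$ be the law under which $\mathbf Z$ and the $m$ stream symbols are independent, with their usual marginals. It does not depend on $v$.

**Part 1: second moment.** Under $T_v$, the density of $(\mathbf Z,\mathbf Y')$ with respect to $Q$ is
$$\mathcal L_v=\mathbb E_{S\sim\mu_\omega}\prod_{a=1}^m\lambda_v(Z^{(\tau_a)},Y'_a).$$
To compute $\mathbb E_Q\mathcal L_v^2$, fix $S,S'$. Form the bipartite multigraph between stream positions and times with edges $(a,\tau_a)$ and $(a,\tau_a')$. It is a union of two matchings, so its components are paths and cycles.

Every cycle is a doubled edge. Otherwise, let $a$ be the least position on the cycle, and suppose by symmetry that $\tau_a<\tau_a'$. Then $\tau_a=\tau'_{a'}$ for some $a'$ on the cycle. Monotonicity gives $a'<a$, a contradiction.

Each path integrates to one, starting from an endpoint, because $\lambda_v$ integrates to one in either argument. Each doubled edge contributes at most $1+\theta$. Hence
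$$\mathbb E_Q\mathcal L_v^2\le\mathbb E(1+\theta)^{O(S,S')}\le e^{G_0}.\tag{14}$$
By Jensen's inequality, the density of $(\mathbf Z,\mathbf Y'')$ obeys the same bound.

**Part 2: dependence on $d$.** Applying Cauchy-Schwarz twice,
$$\sum_v\Pr\nolimits_v(\hat T=T_v\mid\omega)\le e^{G_0/2}\sum_vQ(\hat T=T_v)^{1/2}\le\sqrt{(d-1)e^{G_0}}.$$
The values $\omega$ under consideration have total probability at least $1/2$, so
$$\delta\ge\tfrac12\Big(1-\sqrt{e^{G_0}/(d-1)}\Big).$$
Since $\delta\le1/8$ and $d\ge3$,
$$G_0\ge\log\frac{9(d-1)}{16}\ge\frac{\log d}{10}.\tag{15}$$

**Part 3: dependence on $\delta$.** We use reverse hypercontractivity, a method for converses developed in [19]. For at least one $v\in\{1,2\}$, the event $E=\{\hat T\ne T_v\}$ has $Q(E)\ge1/2$. Then $Q(E\mid\mathbf Z)\ge1/4$ with probability at least $1/3$. By (14), $\mathbb E_Q(\mathcal L_v^2\mid\mathbf Z)\le6e^{G_0}$ with probability at least $5/6$. Both hold with probability at least $1/6$.

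Fix such a $\mathbf Z$. Since $\mathbb E_Q(\mathcal L_v\mid\mathbf Z)=1$, the Paley-Zygmund inequality gives
$$Q(\mathcal L_v\ge1/2\mid\mathbf Z)\ge e^{-G_0}/24.$$
Apply (4) to this set and to $E$:
$$\Pr\nolimits_v(E\mid\mathbf Z,\omega)=\mathbb E_Q\big[\mathcal L_v(\mathbf Z,\mathbf Y')\mathbf 1_E(\mathbf Z,\mathbf Y'')\mid\mathbf Z\big]\ge\tfrac12(96e^{G_0})^{-1/(1-\alpha)}.$$
Averaging the sum of the errors under $T_1$ and $T_2$ over $\mathbf Z$ and $\Omega$ gives
$$2\delta\ge\tfrac1{24}(96e^{G_0})^{-1/(1-\alpha)}.$$
Thus $\log(1/\delta)\le C(G_0+1)$. With (15), this gives $\Lambda\le CG_0$. ∎

## Appendix F: Proof of Lemma 6

Encode an $m$-subset as a lattice path from $(0,0)$ to $(m,u)$, with a horizontal step at each of its elements. Then $O$ is the number of horizontal edges shared by the two paths. Pairs of paths with common endpoints have generating function
$$F(x,y)=\sum_{a,b\ge0}\binom{a+b}a^2x^ay^b.$$
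Cutting a pair of paths at $j$ marked common horizontal edges gives
$$\binom nm^2\,\mathbb E\binom Oj=[x^{m-j}y^u]\,F(x,y)^{j+1}.\tag{16}$$

Write $(a)_N$ for the rising factorial. The generating function of the ultraspherical polynomials and their explicit Jacobi form [20, §§4.3, 4.7] state that, for $h\ge0$,
$$(1-2wt+t^2)^{-h-1/2}=\sum_{N\ge0}t^N\frac{(2h+1)_N}{(h+1)_N}\sum_{a+b=N}\binom{N+h}a\binom{N+h}b\Big(\frac{w+1}2\Big)^a\Big(\frac{w-1}2\Big)^b.$$
Substituting $t=x-y$ and $wt=x+y$ yields
$$[x^ay^b]\,\big(1-2(x+y)+(x-y)^2\big)^{-h-1/2}=\frac{(2h+1)_{a+b}\,(h+1)_{a+b}}{a!\,b!\,(h+1)_a\,(h+1)_b}.$$
The case $h=0$ identifies $F$, so the case $h=j/2$ gives the coefficients of $F^{j+1}$. With $h=j/2$, the right side of (16) equals
$$\binom nm\binom mj\prod_{i=1}^u\frac{m+i-h}{i+h}.$$
Since $\binom nm=\prod_{i=1}^u(m+i)/i$, formula (9) follows.

The two products in (9) satisfy
$$\prod_{i=1}^u\Big(1-\frac h{m+i}\Big)\le\Big(\frac{m+1}{n+1}\Big)^h,\qquad\prod_{i=1}^u\frac i{i+h}=\frac{\Gamma(1+h)\Gamma(u+1)}{\Gamma(u+1+h)}\le\frac{\Gamma(1+h)}{u^h}.$$
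The first bound uses $1-y\le e^{-y}$, and the second uses the convexity of $\log\Gamma$.

The case $m=0$ of (10) is trivial. For $m\ge1$ we have $(m+1)/(n+1)\le2m/n$, and therefore
$$\mathbb Ee^{sO}=\sum_j(e^s-1)^j\,\mathbb E\binom Oj\le\sum_{j\ge0}\frac{z^j\,\Gamma(1+j/2)}{j!}=\int_0^\infty2y\,e^{zy-y^2}\,dy.$$
The integral equals $1+z\int_0^\infty e^{zy-y^2}dy$. This is at most $1+\sqrt\pi\,z\,e^{z^2/4}\le e^{2z+z^2/4}$. ∎
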